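# Sequences and nets in qualification free optimality conditions for convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In reflexive Banach spaces the solutions of a convex optimization problem are characterized, without constraint qualifications, by sequences of subgradients. In other Banach spaces one uses nets. We ask which directed sets can index such conditions for all lower semicontinuous convex problems on a given space. In every nonreflexive Banach space the index set must dominate $\mathbb N^{\mathbb N}$ in the sense of Tukey. In weakly compactly generated spaces, in particular in separable ones, this is also sufficient. In spaces of cardinality continuum containing $\ell_1(\mathbb R)$, such as $L^\infty[0,1]$, it is necessary and sufficient to dominate the family of finite subsets of $\mathbb R$. Further, in no nonreflexive space can sequences be rescued by a positive linear limit method with analytic kernel, such as Cesàro, statistical or iterated limits. One fixed ultrafilter, however, works in all separable spaces. Applications to composed convex problems are given.

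**Key Words.** convex programming, sequential optimality conditions, reflexivity, Tukey order, analytic sets

**AMS subject classification.** 90C25, 90C46, 46B10, 03E15

## 1 Introduction

Let $X$ and $Y$ be Banach spaces, let $\phi:X\times Y\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous, and consider
$$(P_\phi)\qquad \inf_{x\in X}\phi(x,0).$$
Building on work of Thibault [22], Boţ, Csetnek and Wanka ([3], [4]) characterized the solutions of this problem for reflexive $X$. A feasible point $a$ is optimal exactly when there are sequences $(x_n^*,y_n^*)\in\partial\phi(x_n,y_n)$ with $x_n\to a$, $y_n\to0$, $x_n^*\to0$ and $\phi(x_n,y_n)-\langle y_n^*,y_n\rangle\to\phi(a,0)$. In [4] this is applied to
$$(P)\qquad \inf_{x\in X}\,[f(x)+g(h(x))].$$
There the reflexivity of the range space of $h$ is removed when $h$ is continuous. It is kept when $h$ is only epi-closed, and $X$ is always reflexive. This excludes spaces of continuous, integrable or bounded functions and spaces of measures. The known formulas for general spaces use weak\* closures or nets ([6], [7], [15], [21]; see also [8]).

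We determine how much of this complication is unavoidable. Call a directed set $D$ *admissible* for $X$ if the net version of the above condition can be met, at every solution of every problem $(P_\phi)$ on $X$, by nets indexed by $D$. Say that $D$ *dominates* a directed set $D'$ if some map $D\to D'$ eventually exceeds each element of $D'$. Our main result, Theorem 3.1, is the following classification.

| The space $X$ | Examples | $D$ is admissible if and only if it dominates |
|---|---|---|
| reflexive and nonzero | $L^p[0,1]$, $1<p<\infty$ | $\mathbb N$ |
| nonreflexive and weakly compactly generated | $c_0$, $\ell_1$, $L^1[0,1]$, $C[0,1]$ | $\mathbb N^{\mathbb N}$ |
| of cardinality continuum, containing $\ell_1(\mathbb R)$ | $\ell_\infty$, $L^\infty[0,1]$, $C[0,1]^*$, $BV[0,1]$ | the finite subsets of $\mathbb R$ |

The first line is essentially the known theorem. The three classes do not exhaust all Banach spaces, but the lower bound in the second line holds in every nonreflexive space. So as soon as sequences fail, the whole order structure of $\mathbb N^{\mathbb N}$ is needed.

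One might instead keep sequences and weaken the notion of convergence. Theorem 3.8 shows that in a nonreflexive space this fails for every positive linear limit method with analytic kernel. Theorem 3.9 shows that analyticity cannot be omitted. The counterexamples in nonreflexive spaces are all linear programs over a closed convex cone with one scalar equation. They also show that neither reflexivity hypothesis left in [4] can be weakened if its theorems are to hold for all data.

The closest earlier results concern weak\* derived sets. Ostrovskii [12] proved that the dual of every nonreflexive space contains a convex set whose weak\* closure is not reached by bounded nets. Silber [18] and Ostrovskii [13] treated iterations of this operation, up to arbitrary countable successor ordinals. The failure of ordinary sequences is thus to be expected. These results do not cover unbounded nets or general limit methods, and we know of no earlier lower bounds for them.

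Several ideas in the proofs have precedents. Copies of the positive cone of $\ell_1$ in nonreflexive spaces go back to Milman and Milman [11], and the coding of analytic sets by convex sets in such spaces to Kaufman [9]. Weak\* sequential closures of subspaces are related to Borel classes in [17]. The Tukey order of families of weakly compact sets is studied in [1]. Our key step, Proposition 3.4, turns each approximate multiplier into a Lipschitz function that approximately separates two prescribed analytic sets. It is analogous to the interpolation method of proof complexity [16].

Section 2 collects the notation and the results that we quote. Section 3 treats in turn the general problem, the conic counterexamples, generalized limits and composed problems.

## 2 Preliminaries

All Banach spaces are real, and $B_X$ is the closed unit ball of $X$. We write $\delta_C$ for the indicator function of a set, $\partial$ for the convex subdifferential and $\phi^*$ for the conjugate function. Cones contain the origin, and $C^*$ is the positive dual cone of $C$.

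Let $\mathbb N=\{1,2,\dots\}$. The set $\mathcal N=\mathbb N^{\mathbb N}$ carries the product topology and the coordinatewise order. The family $\operatorname{Fin}(S)$ of finite subsets of a set $S$ is ordered by inclusion. A directed set $D$ *dominates* a directed set $D'$ if there is a map $\theta:D\to D'$ such that for every $d\in D'$ one has $\theta(i)\ge d$ for all sufficiently large $i$ (Tukey [23]).

A Banach space is *weakly compactly generated* if it contains a weakly compact absolutely convex set with dense linear span. Separable spaces have this property. We use two classical results.

**(F1)** (Singer [19], Pełczyński [14]) Every nonreflexive Banach space $X$ contains a bounded basic sequence $(z_n)$ for which there is $z^*\in X^*$ with $\langle z^*,z_n\rangle=1$ for all $n$.

**(F2)** (Grothendieck, see [5]) A weakly closed set $W\subseteq X$ is weakly compact if for every $\varepsilon>0$ there is a weakly compact set $W'$ with $W\subseteq W'+\varepsilon B_X$.

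A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathcal N$. The following facts can be found in [10].

**(F3)** Borel sets are analytic, and so are finite products and continuous images of analytic sets. Two disjoint analytic sets can be separated by a Borel set (Lusin). Some analytic subset of $[0,1]$ has a nonanalytic complement.

**(F4)** Every Borel set belongs to an additive class $\mathbf\Sigma^0_\xi$ with $\xi$ a countable ordinal. Each of these classes is stable under continuous preimages, and none contains all Borel subsets of $[0,1]$.

**(F5)** The space of irrational numbers in $[0,1]$ is homeomorphic to $\mathcal N$.

## 3 Optimality conditions with sequences and nets

### 3.1 The general case

Let $\phi:X\times Y\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous, and let $\phi(a,0)<+\infty$. For nets indexed by a directed set $D$ consider the condition
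$$
\begin{cases}
(x_i^*,y_i^*)\in\partial\phi(x_i,y_i),\quad x_i\to a,\quad y_i\to0,\quad x_i^*\xrightarrow{w^*}0,\\
\langle x_i^*,x_i-a\rangle\to0,\quad \phi(x_i,y_i)-\langle y_i^*,y_i\rangle\to\phi(a,0).
\end{cases}\tag{1}
$$
Unmarked arrows denote norm convergence. Condition (1) implies that $a$ solves $(P_\phi)$, as one sees by passing to the limit in
$$\phi(x,0)\ge\phi(x_i,y_i)-\langle y_i^*,y_i\rangle+\langle x_i^*,x-a\rangle-\langle x_i^*,x_i-a\rangle .$$
For $D=\mathbb N$ the requirement $\langle x_i^*,x_i-a\rangle\to0$ follows from the others by uniform boundedness. In that case (1) is the weak\* form of the condition in [4, Theorem 3.1].

We call $D$ *admissible for $X$* if for every Banach space $Y$, every such $\phi$ and every solution $a\in\operatorname{dom}\phi(\cdot,0)$ of $(P_\phi)$ there are nets indexed by $D$ that satisfy (1).

**Theorem 3.1** *Let $X\ne\{0\}$ be a Banach space and $D$ a directed set.*

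*(a) If $X$ is reflexive, then $D$ is admissible if and only if it dominates $\mathbb N$.*

*(b) If $X$ is nonreflexive and $D$ is admissible, then $D$ dominates $\mathcal N$. If $X$ is weakly compactly generated and $D$ dominates $\mathcal N$, then $D$ is admissible.*

*(c) If $X$ has the cardinality of the continuum and contains an isomorphic copy of $\ell_1(\mathbb R)$, then $D$ is admissible if and only if it dominates $\operatorname{Fin}(\mathbb R)$.*

The admissibility statements rest on a variant of the known approximate rules ([15], [21]). We prove it by the usual penalization argument.

**Lemma 3.2** *Let $a\in\operatorname{dom}\phi(\cdot,0)$ solve $(P_\phi)$, let $W\subseteq X$ be nonempty, absolutely convex and weakly compact, and let $\varepsilon>0$. Then there is $(x^*,y^*)\in\partial\phi(x,y)$ such that $|\langle x^*,w\rangle|\le\varepsilon$ for all $w\in W$ and*
$$\max\{\|x-a\|,\ \|y\|,\ |\phi(x,y)-\phi(a,0)|,\ |\langle x^*,x-a\rangle|,\ |\langle y^*,y\rangle|\}\le\varepsilon .\tag{2}$$

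**Proof.** We may assume that $a=0$ and $\phi(0,0)=0$. Put $\eta=\varepsilon/2$, choose $r>0$ with $W\subseteq rB_X$, and define the seminorms
$$N_n(x)=\inf\{n\|x-tw\|+\eta t:\ t\ge0,\ w\in W\}.$$
Then $\min\{1,\eta/r\}\|x\|\le N_n(x)\le n\|x\|$, and $N_n\le\eta$ on $W$. Let $\psi_n(x,y)=N_n(x)+n\|y\|$.

On the closed unit ball of $X\times Y$ the function $\phi$ has a lower bound $-M$. By Ekeland's principle, started at the origin, there is a point $(x_n,y_n)$ that minimizes $\phi+\psi_n+\frac1n\|\cdot-(x_n,y_n)\|$ on this ball and satisfies
$$\phi(x_n,y_n)+\psi_n(x_n,y_n)\le0.\tag{3}$$
In particular $\psi_n(x_n,y_n)\le M$. Hence $y_n\to0$, and the distance from $x_n$ to $\frac{M+1}{\eta}W$ tends to zero. Every subsequence of $(x_n)$ therefore has a weakly convergent subsequence. Since $\phi$ is weakly lower semicontinuous and $\phi(\cdot,0)\ge0$, we get $\liminf\phi(x_n,y_n)\ge0$. Now (3) gives $\phi(x_n,y_n)\to0$ and $\psi_n(x_n,y_n)\to0$, and thus $x_n\to0$.

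For large $n$ the point $(x_n,y_n)$ is interior to the ball. The sum rule for continuous convex summands gives $(x_n^*,y_n^*)\in\partial\phi(x_n,y_n)$, $u_n^*\in\partial N_n(x_n)$ and $v_n^*\in\partial(n\|\cdot\|)(y_n)$ with
$$\|x_n^*+u_n^*\|\le1/n,\qquad \|y_n^*+v_n^*\|\le1/n.$$
By homogeneity, $\langle u_n^*,x_n\rangle=N_n(x_n)\to0$, $\langle v_n^*,y_n\rangle=n\|y_n\|\to0$ and $|\langle u_n^*,w\rangle|\le N_n(w)\le\eta$ on $W$. Any sufficiently large $n$ gives the assertion. $\square$

**Proof of Theorem 3.1, first part.** If $D$ dominates an admissible set through $\theta$, then composition with $\theta$ shows that $D$ is admissible. So it suffices to treat the three model sets.

For reflexive $X$, apply Lemma 3.2 with $W=B_X$ and $\varepsilon=1/n$.

For arbitrary $X$ and $F\in\operatorname{Fin}(X)$, apply it to the absolutely convex hull of $F\cup\{0\}$ with $\varepsilon=1/(1+|F|)$. Thus $\operatorname{Fin}(X)$ is admissible. In case (c) it is order isomorphic to $\operatorname{Fin}(\mathbb R)$.

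Let $X$ be generated by a weakly compact absolutely convex set $W_0$. Following Talagrand [20], put
$$W_\tau=\bigcap_{k\in\mathbb N}\big(\tau_kW_0+k^{-1}B_X\big),\qquad\tau\in\mathcal N.$$
These sets are absolutely convex, and weakly compact by (F2). They increase with $\tau$ and cover $X$. Lemma 3.2 with $W=W_\tau$ and $\varepsilon=1/\tau_1$ yields nets indexed by $\mathcal N$ that satisfy (1).

For the necessity in (a), choose $b\in X^*$ and $z\in X$ with $\langle b,z\rangle=1$. Let $Y=\mathbb R$, $a=0$ and
$$\phi(x,y)=\langle b,x\rangle+\delta_{(-\infty,0]}(\langle b,x\rangle^2+y).$$
Nets as in (1) satisfy $x_i^*=(1+2y_i^*\langle b,x_i\rangle)b$. The numbers $\varepsilon_i=|\langle b,x_i\rangle|+|\langle x_i^*,z\rangle|$ are therefore strictly positive, and they tend to zero. The map $i\mapsto\lceil1/\varepsilon_i\rceil$ shows that $D$ dominates $\mathbb N$.

The lower bounds in (b) and (c) follow from Theorem 3.5 below. $\square$

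### 3.2 Problems with a cone constraint and one linear equation

For a closed convex cone $C\subseteq X$ and $b,c\in X^*$ consider
$$(T)\qquad\inf\{\langle c,x\rangle:\ x\in C,\ \langle b,x\rangle=0\}.$$
We call the triple $(C,b,c)$ *strict* if $\langle b,x\rangle>0$ for all $x\in C\setminus\{0\}$. Then $0$ is the only feasible point, and hence optimal.

The perturbation function $\phi(x,y)=\langle c,x\rangle+\delta_C(x)+\delta_{\{0\}}(\langle b,x\rangle+y)$ on $X\times\mathbb R$ has the conjugate $\phi^*(x^*,\lambda)=\sup_{x\in C}\langle x^*-c-\lambda b,x\rangle$. So the first component of every subgradient of $\phi$ belongs to
$$R(C,b,c)=c+\mathbb Rb-C^*.\tag{4}$$

Let $X$ be nonreflexive, and take $(z_n)$ and $z^*$ from (F1). Relabel the terms of the sequence bijectively as $d_1$, $d_2$ and $z_{j,m}$ $(j,m\in\mathbb N)$. Let $b_1,b_2\in X^*$ extend the coefficient functionals of $d_1,d_2$.

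**Lemma 3.3** *Let $\rho_1,\rho_2:\mathcal N\to[0,1]$ be continuous, and let $C$ be the closed convex cone generated by the vectors*
$$G(\omega)=\sum_{j=1}^\infty2^{-j}z_{j,\omega_j}+\rho_1(\omega)d_1+\rho_2(\omega)d_2,\qquad\omega\in\mathcal N.$$
*If $b\in X^*$ satisfies $\langle b,G(\omega)\rangle>0$ for all $\omega$, then $\langle b,x\rangle>0$ for all $x\in C\setminus\{0\}$.*

**Proof.** The map $G$ is bounded and norm continuous. Let $x\in C\setminus\{0\}$. Then $x=\lim x_k$, where $x_k=\int G\,d\mu_k$ and the $\mu_k$ are finitely supported positive measures on $\mathcal N$.

Let $\alpha^k$ and $\alpha$ be the coefficient sequences of $x_k$ and $x$ with respect to $(z_n)$. They are nonnegative, $\alpha^k_n\to\alpha_n$ for each $n$, and
$$\sum_n\alpha_n^k=\langle z^*,x_k\rangle\to\langle z^*,x\rangle=\sum_n\alpha_n .$$
By dominated convergence,
$$\|\alpha^k-\alpha\|_{\ell_1}=\sum_n\alpha^k_n-\sum_n\alpha_n+2\sum_n(\alpha_n-\alpha_n^k)^+\to0 .$$

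The coefficient of $z_{j,m}$ in $x_k$ is $2^{-j}\mu_k\{\omega:\omega_j=m\}$. It follows that $\mu_k(\mathcal N)$ converges to some $\gamma$. We have $\gamma>0$, since $G$ is bounded and $x\ne0$. A convergent sequence in $\ell_1$ has uniformly small tails. So for each $j$ there is $m_j\in\mathbb N$ with
$$\mu_k\{\omega:\omega_j>m_j\}\le2^{-j-1}\gamma\qquad\text{for all }k.$$
The set $Q=\prod_j\{1,\dots,m_j\}$ is compact, and $\mu_k(Q)\ge\mu_k(\mathcal N)-\gamma/2$. Therefore
$$\langle b,x\rangle=\lim_k\int\langle b,G\rangle\,d\mu_k\ge\frac\gamma2\min_{\omega\in Q}\langle b,G(\omega)\rangle>0.\qquad\square$$

**Proposition 3.4** *Let $X$ be nonreflexive, and let $A,B\subseteq[0,1]$ be disjoint nonempty analytic sets. There are a strict triple $(C,b,c)$ and a map $w:A\cup B\to X$ with the following property. For every $x^*\in R(C,b,c)$ there is a Lipschitz function $\varphi:[0,1]\to\mathbb R$ such that*
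$$\varphi(s)\ge1+\langle x^*,w(s)\rangle\quad(s\in A),\qquad\varphi(t)\le-1-\langle x^*,w(t)\rangle\quad(t\in B).\tag{5}$$

**Proof.** Choose continuous surjections $\pi_A:\mathcal N\to A$ and $\pi_B:\mathcal N\to B$. Let $C$ be the cone of Lemma 3.3 for
$$\rho_1(\omega)=|\pi_A(\omega_1,\omega_3,\dots)-\pi_B(\omega_2,\omega_4,\dots)|,\qquad\rho_2=0,$$
and put $b=b_1$, $c=-2z^*$. Since $A\cap B=\emptyset$, we have $\langle b,G(\omega)\rangle=\rho_1(\omega)>0$. By the lemma the triple is strict.

For $s\in A$ and $t\in B$ fix preimages $\sigma\in\pi_A^{-1}(s)$ and $\tau\in\pi_B^{-1}(t)$, and put
$$w(s)=\sum_j2^{-(2j-1)}z_{2j-1,\sigma_j},\qquad w(t)=\sum_j2^{-2j}z_{2j,\tau_j}.$$
Interlacing $\sigma$ and $\tau$ shows that $w(s)+w(t)+|s-t|d_1$ is one of the generators of $C$. On this vector $c$ takes a value at most $-2$, and $b$ takes the value $|s-t|$.

Let $x^*\in R(C,b,c)$. Then $x^*\le c+\lambda b$ on $C$ for some $\lambda\in\mathbb R$. With $L=|\lambda|+|\langle x^*,d_1\rangle|$ we obtain
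$$2+\langle x^*,w(s)\rangle+\langle x^*,w(t)\rangle\le L|s-t|\qquad(s\in A,\ t\in B).\tag{6}$$
As in McShane's extension formula, define
$$\varphi(u)=\sup_{s\in A}\,\big[1+\langle x^*,w(s)\rangle-L|s-u|\big].$$
This function is finite, since $w$ is bounded, and it is $L$-Lipschitz. The first inequality in (5) holds by definition, and the second follows from (6). $\square$

**Theorem 3.5** *(a) In every nonreflexive Banach space there is a strict triple such that the index set of every weak\* null net in $R(C,b,c)$ dominates $\mathcal N$.*

*(b) In every Banach space containing an isomorphic copy of $\ell_1(\mathbb R)$ there is a strict triple such that the index set of every weak\* null net in $R(C,b,c)$ dominates $\operatorname{Fin}(\mathbb R)$.*

**Proof.** (a) Apply Proposition 3.4 to $A=[0,1]\setminus\mathbb Q$ and $B=[0,1]\cap\mathbb Q$. Let $(x_i^*)_{i\in D}$ be a weak\* null net in $R(C,b,c)$, with associated functions $\varphi_i$. The sets
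$$F_i=\{u\in[0,1]:\ \varphi_j(u)\ge0\text{ for all }j\ge i\}$$
are compact and increase with $i$. By (5), the values $\varphi_j(u)$ are eventually positive if $u\in A$ and eventually negative if $u\in B$. Hence $\bigcup_iF_i=A$.

Identify $A$ with $\mathcal N$ by (F5). A compact subset of $\mathcal N$ has finite coordinate projections, so $F_i$ has an upper bound $\theta(i)\in\mathcal N$. Each $\sigma\in\mathcal N$ belongs to $F_i$ for all large $i$, and then $\theta(i)\ge\sigma$.

(b) The set $\mathcal I$ of injective sequences $I:\mathbb N\to\mathbb R$ has the cardinality of the continuum. We may therefore label the unit vectors of the copy of $\ell_1(\mathbb R)$ as $d$, $u_t$ $(t\in\mathbb R)$ and $v_I$ $(I\in\mathcal I)$. Let $C$ be the closed convex cone generated by
$$v_I+u_{I(k)}+k^{-1}d,\qquad I\in\mathcal I,\ k\in\mathbb N.$$
By the Hahn–Banach theorem there are $b,c\in X^*$ such that $b$ equals $1$ on $d$, $c$ equals $-1$ on every $v_I$, and each vanishes on the remaining unit vectors.

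We check that the triple is strict. Clearly $b\in C^*$. Let $\langle b,x\rangle=0$, where $x$ is the limit of finite sums
$$x_n=\sum_{I,k}\alpha^n_{I,k}\,(v_I+u_{I(k)}+k^{-1}d),\qquad\alpha^n_{I,k}\ge0 .$$
Fix $t\in\mathbb R$ and $\varepsilon>0$. Since $(x_n)$ converges in $\ell_1(\mathbb R)$, there is a finite set $\mathcal J\subseteq\mathcal I$ with $\sum_{I\notin\mathcal J}\sum_k\alpha^n_{I,k}\le\varepsilon$ for all $n$. By injectivity there is $M$ such that $I\in\mathcal J$ and $I(k)=t$ imply $k\le M$. The $u_t$-coordinate of $x_n$ is then at most $\varepsilon+M\langle b,x_n\rangle$. It follows that all $u$-coordinates of $x$ vanish. The $v$-coordinates of $x$ are nonnegative and have the same sum as its $u$-coordinates. Its $d$-coordinate is $\langle b,x\rangle=0$. Hence $x=0$.

Now let $(x_i^*)_{i\in D}$ be a weak\* null net with $x_i^*\le c+\lambda_ib$ on $C$. The sets
$$\theta(i)=\{t\in\mathbb R:\ \langle x_j^*,u_t\rangle\ge-\tfrac12\text{ for all }j\ge i\}$$
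increase with $i$ and cover $\mathbb R$. It remains to show that they are finite. Otherwise some $\theta(i)$ contains the range of some $I\in\mathcal I$. For all $j\ge i$ and $k\in\mathbb N$ we then have
$$\langle x_j^*,v_I\rangle-\tfrac12+k^{-1}\langle x_j^*,d\rangle\le-1+k^{-1}\lambda_j .$$
Letting $k\to\infty$ gives $\langle x_j^*,v_I\rangle\le-\frac12$ for all $j\ge i$, a contradiction. $\square$

In view of (4), this completes the proof of Theorem 3.1. Let $\mathfrak d$ denote the least cardinality of a cofinal subset of $\mathcal N$.

**Corollary 3.6** *For a Banach space $X\neq\{0\}$ the following are equivalent:*

*(a) $X$ is reflexive;*

*(b) $\mathbb N$ is admissible for $X$;*

*(c) some linearly ordered set is admissible for $X$;*

*(d) some directed set of cardinality less than $\mathfrak d$ is admissible for $X$.*

*If $X$ is nonreflexive and weakly compactly generated, the least cardinality of an admissible set is $\mathfrak d$.*

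**Proof.** A diagonal argument shows that $\mathfrak d$ is uncountable. So (a) implies (b), and (b) implies (c) and (d).

Let $X$ be nonreflexive and $D$ admissible. Then $D$ dominates $\mathcal N$ through some $\theta$. The set $\theta(D)$ is cofinal, so $|D|\ge\mathfrak d$. Choose $i_n$ such that $\theta(i)_1\ge n$ for $i\ge i_n$. The sequence $(i_n)$ has no upper bound. If $D$ were linearly ordered, this sequence would be cofinal in $D$, and $\{\theta(i_n)\}$ would be a countable cofinal subset of $\mathcal N$. Thus (c) and (d) fail.

Finally, every cofinal subset of $\mathcal N$ is directed and dominates $\mathcal N$. $\square$

**Remark 3.7** (a) The equality $\mathfrak d=\aleph_1$ is independent of ZFC (see [2]). So is, therefore, the statement that $C[0,1]$ has an admissible index set of cardinality $\aleph_1$.

(b) The lower bounds of Theorem 3.5 use only the weak\* convergence of $x_i^*$. They persist if the other limits in (1) are dropped. They also persist for $\varepsilon$-subgradients, since these belong to $\operatorname{dom}\phi^*$.

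(c) They apply as well to the sum rule, because $-c\in\partial(\delta_C+\delta_{\ker b})(0)$. For the chain rule take $g=\delta_{(-\infty,0]}$ and the Lipschitz function $h=\operatorname{dist}(\cdot,C)+|\langle b,\cdot\rangle|$. Then $-c\in\partial(g\circ h)(0)$, while all subgradients of the functions $\lambda h$, $\lambda\ge0$, lie in $\mathbb Rb-C^*$.

### 3.3 Generalized limits and other certificates

We describe a limit method by its kernel, the set of sequences to which it assigns the limit zero. Call a linear subspace $E\subseteq\mathbb R^{\mathbb N}$ a *limit kernel* if $\inf_nt_n\le0$ for every $t\in E$. The kernel of any positive linear limit method that preserves constants has this property.

Ordinary, Cesàro, Abel and statistical convergence have Borel limit kernels in the product topology. So do convergence along a Borel filter and, after enumerating $\mathbb N^k$, the iterated limit $\lim_{n_1}\cdots\lim_{n_k}$. These kernels may contain unbounded sequences, so the uniform boundedness principle is not available.

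**Theorem 3.8** *Let $X$ be a nonreflexive Banach space and $E$ an analytic limit kernel. There is a strict triple such that no sequence $(x_n^*)$ in $R(C,b,c)$ satisfies*
$$(\langle x_n^*,x\rangle)_{n\in\mathbb N}\in E\qquad\text{for all }x\in X.\tag{7}$$

**Proof.** Let $\mathbf 1=(1,1,\dots)$. By (F3) the sets
$$E^+=E+\mathbf 1+[0,\infty)^{\mathbb N},\qquad E^-=E-\mathbf 1-[0,\infty)^{\mathbb N}$$
are analytic. They are disjoint, because otherwise $E$ would contain a sequence with all terms at least $2$. By Lusin's theorem there is a Borel set $H\supseteq E^+$ disjoint from $E^-$, say $H\in\mathbf\Sigma^0_\xi$.

By (F4) there is a Borel set $A\subseteq[0,1]$ outside $\mathbf\Sigma^0_\xi$. Both $A$ and $B=[0,1]\setminus A$ are nonempty and analytic. Take the triple given by Proposition 3.4.

Suppose that $(x_n^*)$ in $R(C,b,c)$ satisfies (7). The associated functions form a continuous map $\Phi=(\varphi_n)_n:[0,1]\to\mathbb R^{\mathbb N}$. By (5), $\Phi(A)\subseteq E^+$ and $\Phi(B)\subseteq E^-$. Thus $A=\Phi^{-1}(H)\in\mathbf\Sigma^0_\xi$, a contradiction. $\square$

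Without analyticity the theorem is false.

**Theorem 3.9** *There is a free ultrafilter $\mathcal U$ on $\mathbb N$ with the following property. Let $X$ be any separable Banach space, $Y$ any Banach space and $\phi$ proper, convex and lower semicontinuous on $X\times Y$. Then $a\in\operatorname{dom}\phi(\cdot,0)$ solves $(P_\phi)$ if and only if there are sequences satisfying (1) with all limits taken along $\mathcal U$.*

**Proof.** Sufficiency follows as before, for any ultrafilter. Let $a$ be a solution. Let $\Lambda_m$ be the set of quadruples $(x,y,x^*,y^*)$ in the graph of $\partial\phi$ that satisfy (2) with $\varepsilon=1/m$. By Lemma 3.2, the open sets
$$\{(w_1,\dots,w_m)\in X^m:\ |\langle x^*,w_l\rangle|<2/m\text{ for all }l\},$$
indexed by $\Lambda_m$, cover $X^m$. Choose quadruples $\lambda_{m,n}\in\Lambda_m$, $n\in\mathbb N$, giving a countable subcover. Then the sets
$$\{(m,n):\ m\ge k,\ |\langle x^*_{m,n},w\rangle|<1/k\},\qquad w\in X,\ k\in\mathbb N,$$
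have the finite intersection property. They generate a filter on $\mathbb N^2$ along which (1) holds.

Let $S:\ell_1\to X$ be a bounded linear surjection. The filter is determined by the countable family $(S^*x^*_{m,n})$ in $\ell_\infty$. Hence at most continuum many filters arise from all spaces and problems together. List them as $\mathcal F_t$, $t\in\mathbb R$.

The product $(\mathbb N^2)^{\mathbb R}$ of discrete spaces is separable, by the Hewitt–Marczewski–Pondiczery theorem. Let $(\kappa_l)$ be a dense sequence in it, with each term repeated infinitely often. Any finitely many of the sets
$$\{l\in\mathbb N:\ \kappa_l(t)\in F\},\qquad t\in\mathbb R,\ F\in\mathcal F_t,$$
have infinite intersection. So all of them belong to one free ultrafilter $\mathcal U$. For a problem with filter $\mathcal F_t$, the sequence $(\lambda_{\kappa_l(t)})_l$ satisfies (1) along $\mathcal U$. $\square$

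Lemma 3.3 also limits conditions that do not involve subgradients. The next result is the counterpart for $(T)$ of Kaufman's theorem [9] on non-Borel sets of norm attaining functionals.

**Proposition 3.10** *Let $X$ be a nonreflexive Banach space. There are a closed convex cone $C$, a functional $c$ and a quadratic curve $t\mapsto b(t)\in X^*$, $t\in[0,1]$, with the following property. For no Polish space $Z$ and Borel set $H\subseteq[0,1]\times Z$ is it true that, for all $t$,*
$$0\text{ solves }(T)\text{ with data }(C,b(t),c)\iff\exists\zeta\in Z:\ (t,\zeta)\in H .$$

**Proof.** By (F3) there is a continuous $\rho:\mathcal N\to[0,1]$ whose range has a nonanalytic complement. Use Lemma 3.3 with $\rho_1=\rho$ and $\rho_2=\rho^2$. Put $c=b_1+b_2-z^*$ and $b(t)=b_2-2tb_1-t^2c$. Then
$$\langle c,G(\omega)\rangle=-1,\qquad\langle b(t),G(\omega)\rangle=(\rho(\omega)-t)^2 .$$
If $t=\rho(\omega)$, then $G(\omega)$ is feasible and $0$ is not optimal. If $t\notin\rho(\mathcal N)$, the triple is strict and $0$ is optimal. The set of $t$ for which $0$ is optimal is thus not analytic, whereas the projection of a Borel set is. $\square$

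**Remark 3.11** In a reflexive space such a set of parameters is always a $G_\delta$. Indeed, by weak compactness, the $t$ that admit a feasible $x$ with $\|x\|\le n$ and $\langle c,x\rangle\le-1$ form a closed set for each $n$.

### 3.4 Composed convex optimization problems

We return to $(P)$, with the terminology of [4]. The Banach space $Y$ is ordered by a convex cone $K$. The functions $f$ on $X$ and $g$ on $Y$ are proper, convex and lower semicontinuous, $h:X\to Y\cup\{\infty_Y\}$ is proper and $K$-convex, and $g(\infty_Y)=+\infty$. For $q^*\in K^*$, the function $q^*h$ equals $\langle q^*,h(\cdot)\rangle$ on $\operatorname{dom}h$ and $+\infty$ elsewhere. The objective is assumed finite at $a$.

#### 3.4.1 The case of a $K$-epi-closed $h$

Suppose that $\operatorname{epi}_Kh=\{(x,r)\in X\times Y:h(x)\le_Kr\}$ is closed and that $g$ is $K$-increasing on $h(\operatorname{dom}h)+K$. Consider nets indexed by $D$ with
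$$
\begin{cases}
h(x_i)\le_Kr_i,\quad q_i^*\in K^*,\quad\langle q_i^*,r_i-h(x_i)\rangle=0,\\
u_i^*\in\partial f(p_i),\quad v_i^*\in\partial(q_i^*h)(x_i),\quad q_i^*+e_i^*\in\partial g(q_i),\\
x_i,p_i\to a,\quad r_i,q_i\to h(a),\quad u_i^*+v_i^*\xrightarrow{w^*}0,\quad e_i^*\xrightarrow{w^*}0,\\
\langle u_i^*+v_i^*,x_i-a\rangle+\langle e_i^*,r_i-h(a)\rangle\to0,\\
f(p_i)+g(q_i)-\langle u_i^*,p_i-x_i\rangle-\langle q_i^*+e_i^*,q_i-r_i\rangle\to f(a)+g(h(a)).
\end{cases}\tag{8}
$$
For sequences, uniform boundedness reduces (8) to the weak\* form of condition (9) in [4]. That condition is shown there to be equivalent to the one in [4, Theorem 3.6].

**Theorem 3.12** *(a) If $D$ is admissible for $X\times Y$, then $a$ solves $(P)$ if and only if there are nets satisfying (8).*

*(b) If $X$ or $Y$ is nonreflexive, there are $K,f,g,h$ and a solution $a$ for which (8) forces $D$ to dominate $\mathcal N$. If $X$ or $Y$ contains a copy of $\ell_1(\mathbb R)$, the same holds with $\operatorname{Fin}(\mathbb R)$.*

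**Proof.** (a) Define
$$\phi((x,r),(p',q'))=f(x+p')+g(r+q')+\delta_{\operatorname{epi}_Kh}(x,r).$$
By the monotonicity of $g$, the point $a$ solves $(P)$ if and only if $(a,h(a))$ solves $(P_\phi)$. In the variables $p=x+p'$, $q=r+q'$ and $(x,r)$ the three summands are independent. Hence the subgradients of $\phi$ are the elements
$$\big((u^*+v^*,\,w^*-q^*),(u^*,w^*)\big)$$
with $u^*\in\partial f(p)$, $w^*\in\partial g(q)$ and $(v^*,-q^*)$ normal to $\operatorname{epi}_Kh$ at $(x,r)$. Testing the normality condition on the points $(x',h(x')+k)$, $k\in K$, shows that it is equivalent to
$$q^*\in K^*,\qquad\langle q^*,r-h(x)\rangle=0,\qquad v^*\in\partial(q^*h)(x).$$
With $e^*=w^*-q^*$, condition (1) becomes (8).

(b) Take the appropriate strict triple from Theorem 3.5, and let $a=0$.

If the triple is in $X$, let $K=\{0\}$, $f=c+\delta_C$ and $g=0$ on $Y$. Let $h$ equal $0$ on $\ker b$ and $\infty_Y$ elsewhere. Then $u_i^*+v_i^*\in R(C,b,c)$.

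If the triple is in $Y$, let $K=C$, $f=0$, $h=0$ and $g=c+\delta_{\ker b}$. The cone $K$ is pointed and $g=+\infty$ on $K\setminus\{0\}$. So $g$ is $K$-increasing on $h(X)+K=K$. Here $e_i^*\in R(C,b,c)$.

In both cases $a$ is optimal and Theorem 3.5 applies. $\square$

#### 3.4.2 The case of a continuous $h$

Suppose now that $h:X\to Y$ is continuous and that $g$ is $K$-increasing on $Y$. The net form of the condition in [4, Theorem 3.9] is
$$
\begin{cases}
u_i^*\in\partial f(x_i),\quad q_i^*\in K^*\cap\partial g(q_i),\quad v_i^*\in\partial(q_i^*h)(x_i),\\
x_i\to a,\quad q_i\to h(a),\quad u_i^*+v_i^*\xrightarrow{w^*}0,\quad\langle u_i^*+v_i^*,x_i-a\rangle\to0,\\
\beta_i:=f(x_i)+\langle q_i^*,h(x_i)-h(a)\rangle-f(a)\to0,\\
\gamma_i:=g(q_i)-\langle q_i^*,q_i-h(a)\rangle-g(h(a))\to0.
\end{cases}\tag{9}
$$

**Theorem 3.13** *Let $Y\ne\{0\}$ be any Banach space.*

*(a) If $D$ is admissible for $X$, then $a$ solves $(P)$ if and only if there are nets satisfying (9).*

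*(b) If $X$ is nonreflexive, there are $K,f,g,h$ and a solution $a$ for which (9) forces $D$ to dominate $\mathcal N$. If $X$ contains a copy of $\ell_1(\mathbb R)$, the same holds with $\operatorname{Fin}(\mathbb R)$.*

**Proof.** (a) We follow [4] and take $\phi(x,y)=f(x)+g(h(x)+y)$. The proof of Theorem 3.9 there shows, without using reflexivity, that $(x^*,q^*)\in\partial\phi(x,y)$ if and only if
$$q^*\in K^*\cap\partial g(h(x)+y),\qquad x^*\in\partial f(x)+\partial(q^*h)(x).$$
With $q_i=h(x_i)+y_i$, condition (1) becomes the first two lines of (9) together with $\beta_i+\gamma_i\to0$. The subgradient inequalities give $\gamma_i\le0$ and $\beta_i\le\langle u_i^*+v_i^*,x_i-a\rangle$. So the sum tends to zero if and only if both terms do.

(b) Take the appropriate triple from Theorem 3.5 and $y_0\in Y\setminus\{0\}$. Let $K=\{0\}$, $f=c+\delta_C$, $h(x)=\langle b,x\rangle y_0$ and $g=\delta_{\{0\}}$. Then $(P)$ is the problem $(T)$, the point $a=0$ is optimal, and $u_i^*+v_i^*\in R(C,b,c)$. $\square$

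**Remark 3.14** For nonzero Banach spaces $X$ and $Y$, the conclusion of [4, Theorem 3.6] holds for all cones and data if and only if both spaces are reflexive. The conclusion of [4, Theorem 3.9] holds for all cones and data if and only if $X$ is reflexive. If the spaces concerned are only weakly compactly generated, the conditions (8) and (9) with $D=\mathbb N^{\mathbb N}$ take their place. When one of those spaces is nonreflexive, every index set that works for all data dominates this one.
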